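\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Which Congestion Networks Tolerate Every Rate\\ of Delayed Strategy Revision?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-population congestion games in which agents follow the Smith protocol and are absent from the game for a fixed time whenever they change routes. It is known that convergence to the Nash equilibrium set can be secured by tuning the revision rate. We ask which networks need no tuning. Assuming that no route contains another, we prove that convergence holds for all nondecreasing Lipschitz link costs, all delays, and all constant rates if and only if the network is parallel, meaning that each link lies on at most one route or on all of them. On every other network, and for almost every delay matrix, there are affine costs with a single congestible link and a constant rate that admit a periodic solution. Along this solution a strictly dominated route is never empty, and the fraction of agents in transition at every instant can be made arbitrarily close to one.
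\end{abstract}

\section{Introduction}
Consider a population of agents sharing congestible resources, such as robots that share work sites or jobs that share servers. An agent that changes its strategy frees its old resources at once, but it occupies the new ones only after a travel or setup time. Park \cite{park} incorporates such transitions into the Smith dynamics \cite{smith,sandholm}, observes oscillations in a Rock-Paper-Scissors game, and designs an algorithm that restores convergence in contractive games by lowering the revision rate.

That algorithm requires knowledge of the population state and a rate that is adjusted for all agents together, so it is useful to know when it can be dispensed with. Congestion games are the natural candidates. They have a concave potential, and an agent who leaves a crowded route relieves it immediately, which limits overreaction. Moreover, Kara, Martins, and Arcak \cite{kara} prove convergence at every rate in all potential games for a related model, in which agents complete a sequence of sub-tasks while remaining in the game. We show that when agents leave the game during transitions, the answer depends on the network.

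Several lines of work are relevant. Load balancing with transfer delays is analyzed in \cite[Section~7.4]{bt}, and the distribution of agents over sites with travel delays in \cite{finke}. In those discrete-time models the quality of a site depends only on its own load. Delays in payoff information are studied in \cite{fischer,parkleonard}; these behave differently and can cause oscillation on two parallel links. Dominated strategies are known to survive under the undelayed Smith dynamics in some games \cite{hs}, but they cannot do so in congestion games, where all solutions approach the Nash set \cite{sandholm}. Finally, \cite{milchtaich,fujishige,chen} characterize the structures that are immune to the Braess paradox, a property of equilibria rather than of dynamics.

Our work differs from these in two respects: \textbf{(i)} unlike the sufficient conditions of \cite{park,bt,finke}, our condition is also necessary, and \textbf{(ii)} the oscillations are proved to exist, and they occur in games with a concave quadratic potential. The results, for one population and routes none of which contains another, are as follows.
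\begin{itemize}
\item On a parallel network, the population state converges to the Nash set for all nondecreasing Lipschitz costs, all delays, and all constant rates. The proof adapts the minimum-load argument of \cite{bt}.
\item As our main result, convergence fails on every other network for suitable affine costs, delays, and rate, even if no agent is initially in transition. For almost every prescribed delay matrix, suitable affine costs and a constant rate produce a periodic solution on which nearly all agents are in transition.
\end{itemize}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} states the results and the lemmas behind them, and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\paragraph*{Notation} We write $[v]_+=\max\{v,0\}$. For a set $R$ of links, $\mathbf 1_R$ is its indicator vector and $w(R)=\sum_{e\in R}w_e$.

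\section{Problem Description}\label{sec:problem}
\subsection{Congestion Games}
A \emph{network} is a family of routes $R_1,\dots,R_n$, which are subsets of a finite set of links, with $R_i\not\subseteq R_j$ for $i\ne j$. The simple paths between two vertices of a graph are an example. Let
\[
\mathbb X^{\rm ext}=\{x\in\mathbb R^n_+ \mid \textstyle\sum_i x_i\le1\},
\]
and let $\mathbb X$ be the subset on which $\sum_ix_i=1$. Each link $e$ has a nondecreasing Lipschitz cost $c_e:[0,1]\to\mathbb R_+$. Route $i$ has cost
\[
C_i(x)=\sum_{e\in R_i}c_e\Big(\sum_{j:\,e\in R_j}x_j\Big),\qquad x\in\mathbb X^{\rm ext}.
\]
The game $\mathcal F=-C$ is contractive. Its Nash set $\mathbb{NE}(\mathcal F)$ consists of the $x\in\mathbb X$ such that $x_i>0$ implies $C_i(x)=\min_jC_j(x)$.

\begin{definition}[Parallel Network]
A network is \emph{parallel} if every link lies on at most one route or on all routes.
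\end{definition}

We call link costs \emph{elementary} if one of them is affine and all the others are constant.

\subsection{Strategy Revision with Time Delays}
We use the model of \cite{park}, absorbing the normalizing constant of the Smith protocol into the revision rate $\lambda>0$. A switch from route $i$ to route $j$ takes time $d_{ij}>0$. For $t\ge0$,
\begin{equation}\label{eq:edm}
\begin{aligned}
\phi_{ij}(t)&=\lambda x_i(t)\,[C_i(x(t))-C_j(x(t))]_+,\\
\dot x_i(t)&=\textstyle\sum_{j\ne i}\phi_{ji}(t-d_{ji})-\sum_{j\ne i}\phi_{ij}(t).
\end{aligned}
\end{equation}
An \emph{initial datum} consists of $x(0)\ge0$ and continuous nonnegative histories $\phi_{ij}$ on $[-\max d_{ij},0]$, which are used at negative times. The histories need not match the fluxes at $t=0$. Zero histories give the initial condition of \cite{park}.

The mass in transition from $i$ to $j$ is $y_{ij}(t)=\int_{t-d_{ij}}^t\phi_{ij}$. The total mass $\mu=\sum_ix_i+\sum_{i\ne j}y_{ij}$ is constant, and $\mu=1$ unless stated otherwise. The method of steps gives a unique solution, which is nonnegative and Lipschitz.

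\noindent\rule{\columnwidth}{1pt}
\begin{problem}\label{prob}
Determine the networks for which
\begin{equation}\label{eq:conv}
\lim_{t\to\infty}\ \inf_{z\in\mathbb{NE}(\mathcal F)}\|x(t)-z\|_2=0
\end{equation}
holds for all link costs, delays, constant rates $\lambda>0$, and initial data.
\end{problem}
\noindent\rule{\columnwidth}{1pt}

\section{Networks That Need No Tuning}\label{sec:main}
\begin{theorem}\label{thm:parallel}
On a parallel network, \eqref{eq:conv} holds for all nondecreasing Lipschitz link costs, delays, constant rates, and initial data.
\end{theorem}

Call a delay matrix \emph{generic} if its off-diagonal entries are linearly independent over $\mathbb Q$, or if it is symmetric and its entries above the diagonal are linearly independent over $\mathbb Q$. Almost every delay matrix is generic, and so is almost every symmetric one.

\begin{theorem}\label{thm:main}
Consider any network that is not parallel.

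(a) There are elementary costs, symmetric delays, a constant rate, and $x(0)\in\mathbb X$ such that the solution with zero histories violates \eqref{eq:conv}. Moreover, $\limsup_{t\to\infty}x_i(t)>0$ for a strictly dominated route $i$.

(b) For every generic delay matrix and every $\eta>0$, there are elementary costs and a constant rate for which \eqref{eq:edm} has a nonconstant periodic solution with $\sum_ix_i(t)\le\eta$ for all $t$. Along this solution, a strictly dominated route carries positive mass at all times.
\end{theorem}

\begin{corollary}
The networks sought in Problem~\ref{prob} are exactly the parallel networks. The answer is unchanged if only affine costs, symmetric delays, and zero histories are allowed.
\end{corollary}

\begin{remark}[Scope]
The costs and the rate in (b) depend on the delays and on $\eta$, and the periodic solution has agents in transition at $t=0$. We do not claim that this solution is stable, or that every constant rate fails in the same game.
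\end{remark}

Theorem~\ref{thm:main} rests on two lemmas. Lemma~\ref{lem:embed} finds one of two small games inside every non-parallel network. Lemma~\ref{lem:return} constructs a self-renewing pulse of agents in these games for a special range of delays. A fixed point argument then makes the pulse periodic. To reach generic delays, we use the known fact that a periodic solution persists when multiples of its period are added to the delays \cite{yp}.

\subsection{Reduction to a Core Game}
Let $I=\{1,2,3\}$ or $I=\{1,2,3,4\}$. In the first case, all terms involving route $4$ are omitted below. The \emph{core game} on $I$ with parameter $\epsilon>0$ has costs
\begin{equation}\label{eq:core}
\begin{gathered}
(C_1,C_2,C_3,C_4)=(a,\ a+1,\ 0,\ 1),\\
a=\tfrac43\,(s/\epsilon-1),\qquad s=x_1+x_2 .
\end{gathered}
\end{equation}
Route $1$ strictly dominates route $2$.

\begin{lemma}\label{lem:embed}
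For every non-parallel network, the routes can be labeled and $I$ chosen so that the following holds. For each $\epsilon>0$ there are elementary costs with $C_2\equiv C_1+1$ such that, at every $x\in\mathbb X^{\rm ext}$ supported on $I$, the routes in $I$ have the costs \eqref{eq:core} plus a common constant, and every other route costs more than all of them.
\end{lemma}

Consequently, a solution of unit mass for the core game, extended by zeros, solves \eqref{eq:edm} on the whole network.

\subsection{A Self-Renewing Pulse}
Consider the core game with $\lambda=1$ and arbitrary total mass. The fluxes that can be nonzero are
\begin{align*}
\phi_{21}&=x_2, & \phi_{43}&=x_4,\\
\phi_{13}&=x_1[a]_+, & \phi_{31}&=x_3[-a]_+,\\
\phi_{23}&=x_2[a+1]_+, & \phi_{32}&=x_3[-a-1]_+,\\
\phi_{14}&=x_1[a-1]_+, & \phi_{41}&=x_4[1-a]_+,\\
\phi_{24}&=x_2[a]_+, & \phi_{42}&=x_4[-a]_+.
\end{align*}
We call these pairs $(i,j)$ \emph{active} and give the other pairs zero histories. Note that $a\ge-4/3$, that $a=0$ at $s=\epsilon$, and that $a=-1$ at $s=\epsilon/4$.

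Given positive parameters $\epsilon,H,\omega,T$, put
\[
W=2\ln(1/\epsilon),\qquad \beta=e^{-H/4},\qquad c_0=e^{-5}/40 .
\]
Delays are \emph{admissible} if
\[
d_{32}=T,\quad |d_{21}-H|\le\sqrt H,\quad |d_{ij}-2H|\le\sqrt H
\]
for the remaining active pairs, except that $d_{23}=T$ is also allowed.

Consider data with continuous histories $\phi_{ij}:[-T,0]\to[0,6/\epsilon]$, and write
\[
r(t)=\phi_{32}(t-T),\quad b(t)=\phi_{23}(t-T),\quad 0\le t\le T.
\]
Let $\mathcal K$ be the set of such data that satisfy the following conditions.
\begin{itemize}
\item[(C1)] $\epsilon\le s(0)\le2\epsilon$, $x_4(0)\le\omega$, and all histories are at most $\omega$ on $[-3H,0]$.
\item[(C2)] $r(t)\ge c_0e^{-5t/3}$ on $[\frac12,W]$, and $r(t)e^{3t/2}$ is nonincreasing on $[4,W]$.
\item[(C3)] $r\le1$ on $[0,T]$, $r\le\epsilon^2$ on $[W,T]$, and $r=0$ on $[H+2\sqrt H,T]$. Also $\int_0^Tr\le\frac14$ and $\int_{H/2}^Tr\le\beta$.
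\item[(C4)] $b=0$ on $[0,H/2]$ and $\int_0^Tb\le2\beta$.
\end{itemize}
The set $\mathcal K$ is closed and convex, and it places no restriction on $x_3(0)\ge0$. The \emph{starting datum} is $x(0)=(0,\frac12,\frac12,0)$ with zero histories.

\begin{lemma}\label{lem:return}
For every sufficiently small $\epsilon$, and every $H$ sufficiently large depending on $\epsilon$, there are $\omega>0$ and $T\ge10H$ such that the following holds for all admissible delays. Every datum in $\mathcal K$ has $\mu-x_3(0)\le\frac13$. From the starting datum, or from any datum in $\mathcal K$ with $\frac12\le x_3(0)\le1$:
\begin{itemize}
\item[(i)] $\int_0^3x_2\ge33\epsilon$;
\item[(ii)] $s$ first reaches $\epsilon/4$ at a time $\ell\in(0,W]$, and $s<\epsilon/4$ on $(\ell,d_{21}]$;
\item[(iii)] the datum reached at time $P=\ell+T$ belongs to $\mathcal K$.
\end{itemize}
\end{lemma}

\section{Examples}\label{sec:examples}
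Take four links with costs
\[
c_e(v)=\frac{4v}{3\epsilon},\quad c_{g_1}=0,\quad c_{g_2}=1,\quad c_{g_3}=\frac43 .
\]
The routes $\{e,g_1\},\{e,g_2\},\{g_3\}$ realize the three-route core game, whose unique Nash equilibrium is $(\epsilon,0,1-\epsilon)$ for $\epsilon<1$. The routes $\{e,g_1\},\{e,g_2\},\{g_3,g_1\},\{g_3,g_2\}$ realize the four-route core game. Both networks are series-parallel and hence immune to the Braess paradox \cite{milchtaich}. The second also shows that placing two networks that need no tuning in series can destroy the property.

The cycle behind Lemma~\ref{lem:return} runs as follows. A pulse of agents arrives on the dominated route $2$, overloads $e$, and drives out the users of route $1$. The newcomers leave as well, and they keep leaving after the overload is gone because route $1$ is always cheaper. While they are in transition, $e$ is almost empty, so even route $2$ is cheaper than route $3$. Route $3$ therefore sends a new pulse toward route $2$. The rest of the population settles while this pulse travels, and its arrival restarts the cycle.

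\section{Conclusions}\label{sec:conclusions}
For the single-population Smith dynamics with transition delays, parallel networks are the only ones on which convergence is guaranteed for all costs, delays, and constant rates. On any other network, one congestible link suffices to sustain oscillation.

Two questions remain open. Theorem~\ref{thm:main}(b) does not cover prescribed rationally dependent delays, such as equal delays. Our construction also uses widely separated parameters, and it would be useful to find the smallest rate at which a given game can oscillate.

\appendix
\subsection{Proof of Theorem~\ref{thm:parallel}}
Links that lie on all routes cancel in \eqref{eq:edm}. We may thus take $C_i(x)=f_i(x_i)$, with each $f_i$ nondecreasing and $L$-Lipschitz. Let $m(t)=\min_if_i(x_i(t))$. The departure rate from $i$ is at most $n\lambda(f_i(x_i)-m)$, so almost everywhere
\begin{equation}\label{eq:excess}
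\tfrac{d}{dt}f_i(x_i)\ge-Ln\lambda\,(f_i(x_i)-m).
\end{equation}
For almost every $t$, $\dot m$ equals the left side for a minimizing index $i$. Hence $m$ is nondecreasing and has a limit $m^*$.

Let $t_k\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $x(t_k+\cdot)$ converges locally uniformly to a function $\xi$ that satisfies \eqref{eq:edm} on all of $\mathbb R$. It has unit total mass, and $\min_if_i(\xi_i(t))=m^*$ for all $t$. It suffices to show that $\xi(0)\in\mathbb{NE}(\mathcal F)$.

Put $g_j=f_j(\xi_j)-m^*\ge0$ and choose $i$ with $g_i(0)=0$. By \eqref{eq:excess}, $g_i(t)e^{Ln\lambda t}$ is nondecreasing, so $g_i=0$ on $(-\infty,0]$. On this half-line route $i$ has no departures, and $\phi_{ji}=\lambda\xi_jg_j$. Since $\xi_i$ is bounded, each $\xi_jg_j$ is integrable on $(-\infty,0]$. Being Lipschitz, it tends to zero as $t\to-\infty$. So do all fluxes, because $\phi_{jk}\le\lambda\xi_jg_j$, and so does the mass in transition.

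Let $x^-$ be a limit point of $\xi(t)$ as $t\to-\infty$. Then $x^-\in\mathbb X$, and $f_j(x_j^-)=m^*$ whenever $x^-_j>0$. Thus $x^-\in\mathbb{NE}(\mathcal F)$.

If $\xi_j(t)<x_j^-$, then $g_j(t)=0$ by monotonicity, and route $j$ has no departures. Therefore $[x_j^--\xi_j(t)]_+$ is nonincreasing. Its lower limit at $-\infty$ is zero, so it vanishes identically. Hence $\xi(t)\ge x^-$, and $\sum_j\xi_j\le1$ forces $\xi\equiv x^-$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:embed}}
We isolate routes as minimizers of positive link weights, a device also used in \cite{chen}. Let $K$ be the set of links lying on all routes. Since the network is not parallel, there are distinct routes $S,S'$ with $S\cap S'\ne K$.

Among routes $R\ne S$ contained in $S\cup S'$, choose one for which $U=R\setminus S$ is minimal under inclusion. Then $\emptyset\ne U\subseteq S'$, and every route $R\ne S$ contained in $S\cup U$ has $R\setminus S=U$.

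Give the links of $S$ positive weights with distinct subset sums. Among routes $R\ne S$ contained in $S\cup U$, let $S''$ be the unique minimizer of $w(R\cap S)$. Spread the positive weight $w(S\setminus S'')$ evenly over $U$, and give each remaining link a weight exceeding $w(S)$. Then $R_1:=S$ and $R_2:=S''$ are the only routes of minimum weight.

There is a link $e\in(R_1\cap R_2)\setminus K$. Otherwise $S''=K\cup U\subseteq S'$, so $S''=S'$ and $S\cap S'=K$, a contradiction.

Perturb $w$ slightly within the hyperplane $w(R_1)=w(R_2)$, avoiding finitely many proper subspaces. We can thereby ensure that distinct routes have equal weight only if their indicator vectors differ by a multiple of $\mathbf 1_{R_2}-\mathbf 1_{R_1}$. The multiple must be $\pm1$, so no three routes have equal weight.

Some route avoids $e$, since $e\notin K$. Among these routes, one or two have minimum weight. If there is one, call it $R_3$. If there are two, label them so that $\mathbf 1_{R_4}-\mathbf 1_{R_3}=\mathbf 1_{R_2}-\mathbf 1_{R_1}$. Pick $e'\in R_2\setminus R_1$; in the second case, $e'\in R_4\setminus R_3$.

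For large $M$, let $c_{e'}=Mw_{e'}+1$, let $c_g=Mw_g$ for $g\ne e,e'$, and let
\begin{multline*}
c_e(v)=\tfrac43(v/\epsilon-1)+\mathbf 1_{R_3}(e')\\
+M\big(w_e+w(R_3)-w(R_1)\big).
\end{multline*}
These costs are nonnegative and elementary, and $C_2\equiv C_1+1$. At states supported on $I$, the load on $e$ is $s$, and subtracting the constant $C_3$ gives \eqref{eq:core}.

For any other route $R$, the cost minus $C_3$ is $M(w(R)-w(R_1))+O(1)$ if $e\in R$, and $M(w(R)-w(R_3))+O(1)$ if $e\notin R$. Both tend to infinity with $M$, uniformly in the state. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:return}}
We choose, in this order, $\epsilon$ small, $H$ large, $\omega$ small, and $T$ large. For a datum in $\mathcal K$,
\[
\mu-x_3(0)\le2\epsilon+\omega+30H\omega+\tfrac14+2\beta\le\tfrac13 .
\]
The solutions considered thus have $\mu\le2$. With $\Lambda=6/\epsilon$, it follows that $2+2a\le\Lambda$ and that every flux is at most $\Lambda$.

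Let $h=d_{21}$, and let $\alpha_i$ be the total arrival rate at route $i$. All other active delays exceed $h+3$, so
\begin{equation}\label{eq:arr}
\begin{gathered}
\alpha_1\le3\omega\quad\text{on }[0,h),\\
r\le\alpha_2\le r+\omega,\quad \alpha_3\le b+3\omega,\quad \alpha_4\le2\omega ,
\end{gathered}
\end{equation}
where the second line holds on $[0,h+3]$. On $[0,h)$ all arrivals come from the histories, so $x$ is continuously differentiable there.

Let $G$ be the total departure rate from routes $1$ and $2$. Then
\begin{equation}\label{eq:G}
\dot s=\alpha_1+\alpha_2-G,\qquad x_2\le G\le2s(1+[a]_+),
\end{equation}
and $G=x_2$ when $s\le\epsilon/4$.

\medskip\noindent\textbf{Step 1: the shared link empties.}
We prove (i), the bound $\ell\le W$, and
\begin{gather}
x_3(\ell)\ge e^{-5}/2,\label{eq:x3}\\
s(\ell+v)\le\epsilon\psi(v)+3\epsilon^2(1-e^{-v}),\quad 0\le v\le h-\ell,\label{eq:psi}
\end{gather}
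where $\psi(v)=\frac{13}{20}e^{-v}-\frac25e^{-3v/2}$.

\emph{Case I: the starting datum.} There are no arrivals before $h$, so $s=x_2$ and $\dot s\le-s$. Hence $\ell\le\ln(2/\epsilon)\le W$, and \eqref{eq:psi} follows from $\psi(v)\ge e^{-v}/4$. Before $\ell$, route $3$ loses mass only while $\epsilon/4<s<\epsilon$. This lasts at most $\ln4$, and the loss rate is at most $x_3$, which gives \eqref{eq:x3}.

By \eqref{eq:G}, $\dot s/s\ge-2-8s/(3\epsilon)$. If (i) failed, then $s\ge e^{-94}/2$ on $[0,3]$, which for small $\epsilon$ implies (i) after all.

\emph{Case II: a datum in $\mathcal K$.} By \eqref{eq:G}, $s(t)\ge\epsilon e^{-2t}>\epsilon/4$ on $[0,\frac12]$. On $[\frac12,4]$ we have $r\ge c_0e^{-7}$, whereas $G\le5\epsilon^{1/3}$ whenever $s\le\epsilon^{2/3}$. For small $\epsilon$ it follows that $s>\epsilon/4$ on $[0,1]$ and $s\ge\epsilon^{2/3}$ on $[1,4]$. In particular, $a\ge\epsilon^{-1/3}$ on $[1,4]$.

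Since $\dot x_1\le3\omega-x_1[a]_+$, we get $x_1\le3\epsilon$ on $[0,h]$ and
\[
x_1\le3\epsilon\exp(-\epsilon^{-1/3})+3\omega h\le\epsilon^2\quad\text{on }[2,h].
\]
Thus $\int_0^3x_2\ge2(\epsilon^{2/3}-3\epsilon)\ge33\epsilon$, which is (i).

Also $\dot s\le r+2\epsilon^2-s$ on $[2,h)$. For $\tau\in[4,W]$, (C2) and (C3) give $r(\tau+v)\le r(\tau)e^{-3v/2}+\epsilon^2$. Integrating, for $0\le v\le h-\tau$,
\begin{multline}\label{eq:star}
s(\tau+v)\le e^{-v}\big(s(\tau)+2r(\tau)(1-e^{-v/2})\big)\\
+3\epsilon^2(1-e^{-v}).
\end{multline}
Taking $\tau=4$ shows that there is a first time $t_0>4$ with $s(t_0)=\epsilon$, and that $t_0\le4+\ln(8/\epsilon)\le W-4$. As $\dot s(t_0)\le0$, \eqref{eq:G} gives $r(t_0)\le2\epsilon$. Taking $\tau=t_0$ now gives
\[
s(t_0+4)\le5\epsilon e^{-4}+3\epsilon^2<\epsilon/4 .
\]
Hence $t_0<\ell\le t_0+4\le W$. Before $\ell$, route $3$ loses mass only during $[0,1]\cup[t_0,\ell]$, at rate at most $x_3$. This proves \eqref{eq:x3}.

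Let $t_1\ge t_0$ be the last time before $\ell$ with $s=\epsilon$. On $[t_1,\ell]$, (C2) and \eqref{eq:G} give $\dot s\ge r(\ell)e^{3(\ell-t)/2}-2s$. With $\zeta=e^{-(\ell-t_1)/2}$, integration yields
\[
\epsilon/4\ge\epsilon\zeta^4+2r(\ell)(1-\zeta).
\]
The minimum of $\zeta^4+\frac25(1-\zeta)$ is $\frac25-\frac3{10}10^{-1/3}>\frac14$. Therefore $r(\ell)<\epsilon/5$, and \eqref{eq:star} with $\tau=\ell$ gives \eqref{eq:psi}.

In both cases, $\psi(0)=\frac14$ and $\psi'(v)\le-e^{-v}/20$, so \eqref{eq:psi} implies (ii). The remaining steps treat the two cases together.

\medskip\noindent\textbf{Step 2: the link refills and stays full.}
There is $t_c\in[h,h+3]$ with $s(t_c)=2\epsilon$. Otherwise $s<2\epsilon$ and $G\le10\epsilon$ on this interval. By (i), mass at least $33\epsilon$ arrives at route $1$ during it, so $s(h+3)\ge3\epsilon$, a contradiction.

By \eqref{eq:arr},
\begin{equation}\label{eq:42}
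\int_{-3H}^{t_c}\phi_{42}\le3H\omega+\omega+2\omega(h+3)\le10H\omega,
\end{equation}
and all this mass arrives before time $4H$. Since $\dot x_2\le\alpha_2-x_2$,
\begin{equation}\label{eq:x2}
x_2(t)\le2e^{-(h-H/2)}+\int_{H/2}^t\alpha_2,\qquad t\ge h .
\end{equation}
In particular, $x_2(t_c)\le2\beta$. Put $z=s-\epsilon$ and $q=z-9x_2$, so that $q(t_c)\ge\epsilon/2$. We claim that $q>0$ on $[t_c,P]$.

Suppose $q\ge0$ at some time. Then $a\ge0$ and $sa=z(a+\frac43)$, so
\[
\phi_{21}+\phi_{13}+\phi_{23}=2x_2+z(a+\tfrac43).
\]
The sum $\phi_{14}+\phi_{24}$ is at most $x_2$ if $a\le1$, and equals $s(a-1)+x_2$ if $a>1$. In either case it is at most $z(a+\frac13)+x_2$.

Let $\nu=|I|-2\in\{1,2\}$. As $3x_2\le z/3$, we obtain
\begin{equation}\label{eq:Gz}
G\le(2+\nu a)z\le\Lambda z .
\end{equation}
The departure rate from route $2$ is exactly $(2+\nu a)x_2$. Hence, whenever $q\ge0$,
\[
\dot q\ge-8\alpha_2-(2+\nu a)q\ge-8\alpha_2-\Lambda q .
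\]

As long as $q\ge0$ after $t_c$, no agent departs for route $2$. Departures from $3$ to $2$ at nonnegative times start at $\ell$, so they do not arrive before $P$. The arrivals at route $2$ after $t_c$ therefore consist of two parts: the mass in \eqref{eq:42}, and mass at most $\beta$ from $r$, which arrives by $H+2\sqrt H\le t_c+3\sqrt H$. It follows that, up to the first zero of $q$ in $[t_c,P]$,
\[
q(t)e^{\Lambda(t-t_c)}\ge\frac\epsilon2-8\beta e^{3\Lambda\sqrt H}-80H\omega e^{4\Lambda H}\ge\frac\epsilon4 .
\]
The last inequality holds for large $H$ and small $\omega$. Thus $q$ has no zero in $[t_c,P]$, proving the claim. In particular,
\begin{equation}\label{eq:closed}
\phi_{31}=\phi_{32}=\phi_{42}=0\quad\text{on }[t_c,P].
\end{equation}

\medskip\noindent\textbf{Step 3: the new pulse satisfies (C2)--(C4).}
For the datum at time $P$, the functions $r$ and $b$ become $\tilde r(v)=\phi_{32}(\ell+v)$ and $\tilde b(v)=\phi_{23}(\ell+v)$. Put $\sigma=s/\epsilon$. On $[\ell,h)$,
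\[
\phi_{32}=\frac{1-4\sigma}3x_3,\quad \dot x_3=\alpha_3-\frac{5-8\sigma}3x_3,\quad \dot\sigma\ge-\sigma .
\]
Since $\psi(\frac12)<0.206$ and $\psi(4)<0.012$, \eqref{eq:psi} gives $\sigma\le0.21$ on $[\ell+\frac12,h]$ and $\sigma\le\frac1{60}$ on $[\ell+4,h]$.

By \eqref{eq:x3}, $x_3(\ell+v)\ge\frac12e^{-5-5v/3}$. Hence $\tilde r(v)\ge c_0e^{-5v/3}$ on $[\frac12,W]$. For $v\in[4,W]$ we have $\ell+v<H/2$, so $\alpha_3\le3\omega$. For small $\omega$,
\[
\frac{d}{dv}\ln\tilde r\le\frac{3\omega}{x_3}-\frac53+\frac{8\sigma}3+\frac{4\sigma}{1-4\sigma}<-\frac32 .
\]
This proves (C2).

Next, $\int_0^{h+3}\alpha_3\le3\beta$, so $x_3\le1+3\beta$ on $[0,h+3]$. For $4\le v\le H/2$, the equation for $x_3$ gives
\[
Q(v):=x_3(\ell+v)+\int_{\ell+v}^{h+3}\alpha_3\le2e^{-3(v-4)/2}+3\beta .
\]
On $[\ell+v,h+3]$, the number $Q(v)$ bounds both $x_3$ and the total mass departing from route $3$. Since $a\ge-\frac43$, we always have $\phi_{32}\le x_3/3$ and $\phi_{32}\le(\phi_{31}+\phi_{32})/5$. Together with \eqref{eq:closed}, these facts give $\tilde r\le1$ and
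\begin{gather*}
\sup_{[W,T]}\tilde r\le\frac{Q(W)}3\le\frac{2e^6\epsilon^3+3\beta}3\le\epsilon^2,\\
\int_0^T\tilde r\le\frac{1+3\beta}5\le\frac14,\qquad
\int_{H/2}^T\tilde r\le\frac{Q(H/2)}5\le\beta .
\end{gather*}
Also $\tilde r=0$ on $[H+2\sqrt H,T]$, because $t_c\le H+2\sqrt H$. This proves (C3).

By (ii), $\tilde b=0$ on $[0,h-\ell]\supseteq[0,H/2]$. By \eqref{eq:42}, \eqref{eq:x2}, and \eqref{eq:closed},
\begin{align*}
\int_0^T\tilde b&\le x_2(h)+\int_h^P\alpha_2\\
&\le2e^{-(h-H/2)}+\beta+10H\omega\le2\beta .
\end{align*}
This proves (C4).

\medskip\noindent\textbf{Step 4: the remaining agents settle.}
Put $u=z+x_4$ and
\[
V=u+y_{21}+y_{14}+y_{24}+y_{41}.
\]
On $[4H,P]$ we have $0\le u\le V\le2$, and there are no arrivals along $(3,1)$, $(3,2)$, or $(4,2)$. Hence
\[
\dot V=-(\phi_{13}+\phi_{23}+\phi_{43})\le-u .
\]
By \eqref{eq:Gz} and \eqref{eq:closed}, the sum of all fluxes on $[t_c,P]$ is at most $\Lambda z+2x_4\le\Lambda u$. So $V(t)\le u(t)+\Lambda\int_{t-3H}^tu$ on $[7H,P]$. Integrating over $[t,t+1]\subseteq[7H,P]$ and using that $V$ is nonincreasing,
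\begin{align*}
V(t+1)&\le(1+\Lambda)\int_{t-3H}^{t+1}u\\
&\le(1+\Lambda)\big(V(t-3H)-V(t+1)\big).
\end{align*}
Thus $V$ contracts by the factor $(1+\Lambda)/(2+\Lambda)$ over every interval of length $3H+1$ in $[4H,P]$. Neither number depends on $T$. For large $T$ we get $V\le\omega/\Lambda$ on $[P-3H,P]$, which implies (C1) for the new datum. This proves (iii). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:embed}, it suffices to treat the core game. Fix $\epsilon$ as in Lemma~\ref{lem:return}. By (C2), every datum in $\mathcal K$ has
\begin{equation}\label{eq:pulse}
\int_0^Tr\ge c_1:=c_0\int_{1/2}^1e^{-5t/3}\,dt>0 .
\end{equation}

\noindent\textbf{Part (a).} Fix $H,\omega,T$ as in Lemma~\ref{lem:return}. Let $d_{23}=d_{32}=T$ and $d_{12}=d_{21}=H$, and let all other delays equal $2H$. Use the starting datum, which has unit mass. Any datum of unit mass in $\mathcal K$ has $\frac23\le x_3(0)\le1$, so the lemma can be applied indefinitely.

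We obtain times $t_k\to\infty$ at which the datum lies in $\mathcal K$. By \eqref{eq:pulse}, $\sum_ix_i(t_k)\le1-c_1$, so \eqref{eq:conv} fails. By (i), $\limsup_{t\to\infty} x_2(t)\ge11\epsilon$.

\medskip\noindent\textbf{Part (b).} Let $d$ be generic and put $\theta_{ij}=d_{ij}/d_{32}$. Choose $H$ as in Lemma~\ref{lem:return} and so large that
\begin{equation}\label{eq:H}
1+(1+\max\theta_{ij})W\le\sqrt H .
\end{equation}
Then fix $\omega$ and $T$. For a positive integer $N$, write
\[
N\theta_{ij}=k_{ij}+\gamma_{ij},\qquad k_{ij}\in\mathbb Z_{\ge0},\quad 0<\gamma_{ij}\le1 .
\]
Thus $\gamma_{32}=1$, and also $\gamma_{23}=1$ if $d$ is symmetric.

Kronecker's theorem states that if $1,\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$, then $(N\theta_1,\dots,N\theta_m)$ modulo $1$ lies in any given nonempty open subset of $(0,1)^m$ for infinitely many positive integers $N$. Hence there are arbitrarily large $N$ with
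\[
|\gamma_{21}T-H|<1,\qquad|\gamma_{ij}T-2H|<1
\]
for all other active pairs with $\theta_{ij}\ne1$. In the symmetric case these requirements are consistent, because $(1,2)$ is not active. Fix such an $N$ with $(N-1)c_1\ge2/\eta$. By \eqref{eq:H}, the delays
\[
\delta_{ij}(l)=\gamma_{ij}(T+l)-\theta_{ij}\,l
\]
are admissible for every $l\in[0,W]$.

Let $\mathcal K_1$ consist of the data in $\mathcal K$ with $x_3(0)=1$, equipped with the supremum norm. It is closed and convex. It is nonempty by Lemma~\ref{lem:return} applied to the starting datum, since $x_3(0)$ is unrestricted in $\mathcal K$.

Define a map $\Phi$ of $\mathcal K_1\times[0,W]$ into itself as follows. Given a datum and $l$, solve the core system with delays $\delta(l)$. Return the datum at time $\ell+T$, with its $x_3$ component reset to $1$, together with $\ell$.

By Gronwall's inequality for the integral form of \eqref{eq:edm}, the solution on $[0,T+W]$ depends continuously on the datum and the delays. The time $\ell$ is continuous as well, because $s>\epsilon/4$ before $\ell$ and $s<\epsilon/4$ just after it. So $\Phi$ is continuous. All fluxes are bounded by $\Lambda$, so the solutions, and hence the returned histories, are uniformly Lipschitz. The image of $\Phi$ is therefore relatively compact. Schauder's theorem states that a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its image is relatively compact. Hence $\Phi$ has a fixed point.

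At the fixed point $l=\ell$, and the data at times $0$ and $P=T+\ell$ agree, except possibly in $x_3$. Conservation of mass shows that they agree in $x_3$ too. We obtain a $P$-periodic solution $x$ on $\mathbb R$ with delays $\delta(\ell)$ and $\sum_ix_i\le2$. It is nonconstant, since $s$ takes both values $\epsilon/4$ and $2\epsilon$. Moreover $x_2>0$ everywhere, by (i), periodicity, and $\dot x_2\ge-\Lambda x_2$.

Put $\kappa=(NP-\ell)/d_{32}$. For every active pair,
\[
\kappa d_{ij}=\theta_{ij}(NP-\ell)=k_{ij}P+\delta_{ij}(\ell).
\]
By periodicity, the same function $x$ solves the core system with delays $\kappa d_{ij}$. With these delays its total mass satisfies
\[
\mu\ge y_{32}\ge(N-1)\int_0^P\phi_{32}\ge(N-1)c_1\ge2/\eta .
\]
Finally, let $\hat x(t)=x(\kappa t)/\mu$. It solves \eqref{eq:edm} with the prescribed delays $d_{ij}$, rate $\lambda=\kappa$, and unit total mass, for the core game with parameter $\epsilon/\mu$. It is nonconstant and periodic, $\hat x_2>0$, and $\sum_i\hat x_i\le2/\mu\le\eta$. \hfill$\blacksquare$

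\end{document}
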